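# An Elementary Proof of Uniform Inference for the Distributionally Robust Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yang (2025) predict a treatment effect in a new population by minimizing worst-case squared error over a Wasserstein ball. The prediction is partially identified, and their analysis culminates in a theorem that a two-step confidence set covers it uniformly. We give a short, self-contained proof of that theorem, together with their identification and normality results. The first-order condition can be rewritten as a linear equation in the mean and standard deviation of the individual treatment effect, so coverage reduces to the event that a line meets a rectangle. The variance bounds are linearized by one deterministic inequality. We need no M-estimation theory, Bahadur representation, Berry–Esseen bound, or general coverage theorem for interval-identified parameters. Our assumptions are weaker than the original ones, and average effects may be arbitrarily close to zero.

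## 1 Introduction

An experiment measures the effect of a policy in the population where it was run, while decisions often concern another population. Xu and Yang (2025), XY hereafter, address this gap with the prediction that has the smallest worst-case mean squared error near the source distribution. The prediction depends on the variance of the individual treatment effect, which an experiment only bounds. XY derive sharp bounds on the prediction, show that their estimators are asymptotically normal, and conclude that a two-step confidence set is uniformly valid.

This paper gives a simpler proof of that conclusion, their Theorem 4.4, for the same estimators and the same confidence set. We start from primitive assumptions and use none of their results. Their consistency and normality theorems take a few more lines, so we include them under the same numbers.

The main observation is the following. Let $t$ and $s>0$ be the mean and standard deviation of the individual treatment effect. There is an explicit function $g$ such that the prediction equals $x$ exactly when

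$$t=x+s\,g(x).$$

Each value of the prediction therefore corresponds to a line in the $(t,s)$ plane. With probability tending to one, the two-step set contains the predictions generated by a confidence rectangle for $(t,s)$. It covers the true value whenever the true line meets that rectangle, and two univariate normal approximations bound the probability of this event.

Section 2 states the problem and Section 3 treats identification. Section 4 presents the limit theorems and the main theorem. Section 5 concludes. Proofs are in the appendices.

### 1.1 Related Literature

We draw on two lines of work. The first is optimal transport. The formula for the worst-case risk is due to Blanchet, Kang, and Murthy (2019). Its direct proof, which we reproduce, follows Montiel Olea et al. (2022) and Bertsimas and Copenhaver (2018). The variance bounds are classical; see Aronow, Green, and Lee (2014). Their influence functions are Kantorovich potentials, as in the limit theory of del Barrio and Loubes (2019) and Hundrieser et al. (2024). Causal applications of transport include Balakrishnan, Kennedy, and Wasserman (2023) and Ji, Lei, and Spector (2023). Our remainder inequality is a one-dimensional version of the stability bounds of Manole et al. (2024). Measuring errors in ranks lets us prove it directly from a lower bound on the densities.

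The second is inference with nuisance parameters. Taking a union over a first-step interval goes back at least to Berger and Boos (1994), and rewriting a nonlinear hypothesis as a linear restriction is in the spirit of Fieller (1954). For the $L_1$ penalty, our solution of the first-order condition is a scalar square-root lasso formula; compare Belloni, Chernozhukov, and Wang (2011). Imbens and Manski (2004) observed that covering a point in a long identified interval is a one-sided problem. Their analysis and that of Stoye (2009) also address the harder case of a short interval.

The only earlier proof of the main theorem that we know is that of XY. Ours differs in three ways. First, they linearize the variance bounds through an assumed uniform Bahadur representation, which we replace by the fundamental theorem of calculus. Second, they establish pointwise limits and then make them uniform through a Berry–Esseen bound and an entrywise study of the covariance estimator. We argue once, along an arbitrary sequence of distributions, as is standard in uniform inference. Third, they obtain coverage from M-estimation and Stoye's superefficiency lemma. We work on the scale of $s$, where the identified interval is never short, and need neither.

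## 2 Setup

We observe a treatment $T\in\{0,1\}$ and an outcome $Y=Y(T)$. Under the source distribution $P$, the potential outcome $Y(j)$ has distribution function $F_j$, quantile function $Q_j$, mean $\mu_j$, and finite variance $\sigma_j^2$. Quantile functions are defined at zero by their right limits. Let $\tau^*=\mu_1-\mu_0$.

As in the main text of XY, the radius $\delta\ge0$, the exponent $q\in[1,\infty)$, and the units of the outcome are fixed. Let $\|\cdot\|$ be the norm on $\mathbb R^3$ dual to $\|\cdot\|_q$, and let $X=(Y(1),Y(0),1)$. The ambiguity set $\mathcal Q$ consists of the laws of $\tilde X=(\tilde Y(1),\tilde Y(0),w)$ for which the infimum of $\mathbb E\|\tilde X-X\|^2$ over couplings is at most $\delta^2$. The robust prediction $\tau^{\mathtt{DR}}$ minimizes

$$R(\tau)=\sup_{\mathcal Q}\ \mathbb E\big[(\tilde Y(1)-\tilde Y(0)-w\tau)^2\big].$$

## 3 Identification

For $t\in\mathbb R$ and $s\ge0$, define

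$$M(x;t,s)=\sqrt{s^2+(t-x)^2}+\delta(2+|x|^q)^{1/q}.$$

**Proposition 3.1.** *If $s^2=\operatorname{Var}(Y(1)-Y(0))$, then $R(\tau)=M(\tau;\tau^*,s)^2$.*

Let $f(t,s)$ be the minimizer of $M(\cdot;t,s)$. It is unique unless $q=\delta=1$ and $s=0$, in which case we select the minimizer $0$. Write $k$ for the derivative of the penalty, and define $g$ wherever $|k|<1$:

$$k(x)=\delta\operatorname{sgn}(x)|x|^{q-1}(2+|x|^q)^{1/q-1},\qquad g(x)=\frac{k(x)}{\sqrt{1-k(x)^2}}.$$

Both functions are odd and nondecreasing.

**Proposition 3.2.**

*(i) If $q>1$ and $s>0$, then*

$$f(t,s)=x\iff |k(x)|<1\ \text{ and }\ t=x+s\,g(x).\tag{1}$$

*(ii) If $q>1$, then $f(t,0)=t$ if and only if $|k(t)|\le1$.*

*(iii) If $q=1$, then $f(t,s)=\operatorname{sgn}(t)\big(|t|-s\delta/\sqrt{1-\delta^2}\big)_+$ for $\delta<1$, and $f=0$ for $\delta\ge1$.*

*(iv) The function $f$ is continuous, is odd in $t$, and lies between $0$ and $t$. Its absolute value is nonincreasing in $s$.*

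Part (ii) is the delayed shrinkage that XY find under homogeneous effects. With heterogeneous effects, $s$ has to be bounded. For $U$ uniform on $[0,1]$, the *sharp bounds* on $s^2$ are

$$V_o=\operatorname{Var}\big(Q_1(U)-Q_0(U)\big),\qquad V_p=\operatorname{Var}\big(Q_1(U)-Q_0(1-U)\big).$$

The *Neyman bounds* are $V_o=(\sigma_1-\sigma_0)^2$ and $V_p=(\sigma_1+\sigma_0)^2$. For either pair and $b\in\{p,o\}$, put

$$s_b=\sqrt{V_b},\qquad\tau_b=f(\tau^*,s_b),\qquad\Theta(P)=\{f(\tau^*,s):s_o\le s\le s_p\}.$$

**Proposition 3.3.** *The set $\Theta(P)$ is the closed interval with endpoints $\tau_p$ and $\tau_o$, and it contains $\tau^{\mathtt{DR}}$. With the sharp bounds, it is exactly the set of predictions compatible with the marginals.*

## 4 Estimation

**Assumption 1.** The sample $(Y_i,T_i)_{i\le n}$ is i.i.d., $T$ is independent of $(Y(1),Y(0))$, and $e_j=\mathbb P(T=j)>0$ for $j=0,1$.

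**Assumption 2.** $\mathbb E[Y(j)^4]<\infty$ for $j=0,1$.

**Assumption 3** (for the sharp bounds only). The support of each $Y(j)$ is an interval in $[-L,L]$, on which $Y(j)$ has a density $h_j\ge1/L$.

Call a family $\mathcal P$ *regular* if its members satisfy these assumptions with a common $L$, the $e_j$ and $\sigma_j$ are bounded away from zero, and the $Y(j)^4$ are uniformly integrable.

**Remark 4.1.** The families of XY are regular. Their bounded sixth moments give uniform integrability. For the sharp bounds, they assume bounded quantiles, continuous densities bounded below, and a Bahadur representation uniform over quantile levels. These conditions imply Assumption 3, because a gap in the support would prevent uniform convergence of the sample quantiles and so contradict the representation.

Hats on $\mu_j,\sigma_j,F_j,Q_j,\tau^*,V_b,s_b,\tau_b$ denote the same quantities computed from the empirical distributions of the two arms. The arm sizes are $n_j$. In particular, $\hat\tau_b=f(\hat\tau^*,\hat s_b)$.

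### 4.1 Asymptotic Properties

For the Neyman bounds, let $\psi_{b,j}(y)=(1\pm\sigma_{1-j}/\sigma_j)(y-\mu_j)^2$, with the plus sign for $b=p$. For the sharp bounds, let

$$\psi_{b,j}(y)=(y-\mu_j)^2-2\int_{\mu_j}^y\big(m_{b,j}(y')-\mu_{1-j}\big)\,dy',$$

where $m_{o,j}=Q_{1-j}\circ F_j$ and $m_{p,j}=Q_{1-j}\circ(1-F_j)$. Define

$$\psi_j(y)=\big(\psi_{p,j}(y),\ \psi_{o,j}(y),\ (2j-1)y\big),\qquad\Sigma(P)=\sum_{j=0}^1\frac{\operatorname{Var}\psi_j(Y(j))}{e_j}.$$

Index the coordinates by $p,o,\tau$, and let $\hat\Sigma$ be the plug-in estimator. Remark C.1 covers the other versions of $\hat\Sigma$ and $\hat\tau^*$ that XY consider.

**Lemma 4.1.** *Along any sequence $P^{(n)}$ in a regular family, $\Sigma(P^{(n)})$ is bounded and $\hat\Sigma-\Sigma(P^{(n)})\to_p0$. If $\Sigma(P^{(n)})\to\Sigma$, possibly singular, then*

$$\sqrt n\big(\hat V_p-V_p,\ \hat V_o-V_o,\ \hat\tau^*-\tau^*\big)\to_d(Z_p,Z_o,Z_\tau)\sim N(0,\Sigma).\tag{2}$$

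*A limit of the form (2) also holds for every fixed $P$ satisfying the assumptions.*

The next three theorems concern a fixed $P$ and any estimators satisfying (2). The proof of the main theorem does not use them.

**Theorem 4.1.** *$\hat\tau_b\to_p\tau_b$ for $b\in\{p,o\}$.*

**Theorem 4.2.** *Suppose that $\tau_b\ne0$ and $A_b:=\sqrt{V_b+(\tau^*-\tau_b)^2}>0$ for $b\in\{p,o\}$. Then, jointly in $b$,*

$$\sqrt n(\hat\tau_b-\tau_b)\to_d\frac{V_bZ_\tau-\frac12(\tau^*-\tau_b)Z_b}{V_b+A_b^3\,k'(\tau_b)}.$$

The coefficient vector is $-\mathbb D_b(\tau_b)$ in the notation of XY, so the limit law is theirs. Their formula divides by $A_b$, so the condition $A_b>0$ is implicit in their statement.

**Theorem 4.3.** *Suppose that $\tau_b=0$. If $q\ge2$, then*

$$\sqrt n\,\hat\tau_b\to_d\frac{Z_\tau}{1+1_{\{q=2\}}\delta\sqrt{V_b/2}}.$$

*If $1<q<2$ and $\delta s_b>0$, then*

$$n^{1/(2q-2)}\hat\tau_b\to_d\operatorname{sgn}(Z_\tau)\left(\frac{|Z_\tau|}{2^{1/q-1}\delta s_b}\right)^{1/(q-1)}.$$

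For $q=1$, Proposition 3.2(iii) gives $\hat\tau_b$ in closed form.

### 4.2 Confidence Set

Let $q>1$, $0<\alpha<1$, and $0\le\beta\le\alpha$. Write $z_a=\Phi^{-1}(a)$, $\hat\omega_\tau=\hat\Sigma_{\tau\tau}^{1/2}$, and $\hat\omega_b=\hat\Sigma_{bb}^{1/2}/(2\hat s_b)$. The first step of the XY procedure forms

$$I_n^*=\big[\hat\tau^*-z_{1-\beta/2}\,\hat\omega_\tau/\sqrt n,\ \ \hat\tau^*+z_{1-\beta/2}\,\hat\omega_\tau/\sqrt n\big].$$

The second step treats $\tau^*=t$ as known. The standard error of $f(t,\hat s_b)$ is then $\mathrm{se}_b(t)=|\partial_sf(t,\hat s_b)|\,\hat\omega_b/\sqrt n$. For $t>0$, the Imbens–Manski interval is

$$I_n^{[t]}=\big[f(t,\hat s_p)-c_t\,\mathrm{se}_p(t),\ \ f(t,\hat s_o)+c_t\,\mathrm{se}_o(t)\big],$$

where $c_t$ solves

$$\Phi\left(c_t+\frac{f(t,\hat s_o)-f(t,\hat s_p)}{\max_b\mathrm{se}_b(t)}\right)-\Phi(-c_t)=1-\alpha+\beta.$$

Since $\Phi\le1$, we have $c_t\ge z_{1-\alpha+\beta}$. We use nothing else about $c_t$. Critical values may be infinite when $\beta\in\{0,\alpha\}$, and a zero standard error contributes a zero margin. By symmetry, $I_n^{[-t]}=-I_n^{[t]}$ and $I_n^{[0]}=\{0\}$. The confidence set is

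$$\mathcal I_n=\bigcup_{t\in I_n^*}I_n^{[t]}.$$

**Theorem 4.4 (main theorem).** *For either pair of bounds, let $\mathcal P$ be regular with $\inf_{\mathcal P}V_o>0$. Then*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta(P)}\ \mathbb P(\theta\in\mathcal I_n)\ge1-\alpha.$$

XY assume $|\sigma_1^2-\sigma_0^2|\ge\eta>0$. This implies $\inf V_o>0$, because $V_o\ge(\sigma_1-\sigma_0)^2$ and the $\sigma_j$ are bounded. By Remark 4.1, the theorem therefore contains theirs. Their restriction $\tau^*\ne0$ is not needed. If $\mathcal I_n$ is reported only after rejecting $\tau^*=0$, the theorem bounds the unconditional probability of reporting a set that misses $\theta$.

**Remark 4.2.** The results of Stoye (2009) invoked by XY assume asymptotic variances bounded away from zero; see also Bugni et al. (2024, Definition 1). Here the second-step variances tend to zero as $\tau^*\to0$, since (1) gives $|\partial_sf(t,s)|\le|t|/s$. Excluding only $\tau^*=0$ does not secure that assumption. Our proof covers such sequences without a separate argument.

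## 5 Conclusion

The level sets of the robust prediction are lines in the mean and standard deviation of the treatment effect. This fact and a linear expansion of the variance bounds give an elementary proof of the inference theorem of XY. We have not treated sharp bounds for unbounded outcomes, or uniform inference as $V_o\to0$. Both also lie outside the original theorem.

## Appendix A. Proof of the Identification Results

**Proof of Proposition 3.1.** Let $a=(1,-1,-\tau)$. For any coupling, the Minkowski and Hölder inequalities give

$$\|a^\top\tilde X\|_{L^2}\le\|a^\top X\|_{L^2}+\|a\|_q\big(\mathbb E\|\tilde X-X\|^2\big)^{1/2}.$$

Hence $R(\tau)\le M(\tau;\tau^*,s)^2$. Choose $v$ with $\|v\|=1$ and $a^\top v=\|a\|_q$. Let $\xi=a^\top X/\|a^\top X\|_{L^2}$, or $\xi=1$ if the denominator is zero. Then $\tilde X=X+\delta\xi v$ is feasible and attains the bound. ∎

**Proof of Proposition 3.2.** The function $M$ is jointly continuous and convex in $x$. It increases strictly as $x$ moves away from the segment between $0$ and $t$, so minimizers exist and lie on that segment. It is strictly convex if $s>0$, or if $q>1$ and $\delta>0$. In the remaining cases it equals $|t-x|+\delta|x|$ plus a constant, with unique minimizer $t$ for $\delta<1$ and $0$ for $\delta>1$.

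(i) The first-order condition is

$$\frac{t-x}{\sqrt{s^2+(t-x)^2}}=k(x).$$

The map $y\mapsto y/\sqrt{s^2+y^2}$ is a bijection from $\mathbb R$ to $(-1,1)$, with inverse $u\mapsto su/\sqrt{1-u^2}$. Applying the inverse gives (1).

(ii) The subdifferential of $M(\cdot;t,0)$ at $t$ is $k(t)+[-1,1]$.

(iii) The case $s=0$ was treated above. For $s>0$, the computation in (i) applies at every $x\neq0$, with $k(x)=\delta\operatorname{sgn}(x)$. If it has no nonzero solution, the minimizer is $0$.

(iv) For $q=1$, use (iii). For $q>1$, the minimizer is unique and locally bounded, and limits of minimizers are minimizers. Thus $f$ is continuous. Oddness follows by symmetry. For $x\ge0$, the expression $x+sg(x)$ is strictly increasing in $x$ and nondecreasing in $s$. This gives monotonicity for $s>0$, and continuity extends it to $s=0$. ∎

**Proof of Proposition 3.3.** If $F$ is the joint distribution function of the potential outcomes, Hoeffding's identity states that their covariance is

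$$\iint\big[F(y_1,y_0)-F_1(y_1)F_0(y_0)\big]\,dy_1\,dy_0.$$

We have $(F_1+F_0-1)_+\le F\le\min(F_1,F_0)$. The extremes are the laws of $(Q_1(U),Q_0(1-U))$ and $(Q_1(U),Q_0(U))$. Hence $s^2$ lies between the sharp bounds, and mixtures of these two laws attain every intermediate value. The Neyman bounds follow from the Cauchy–Schwarz inequality. Now apply Propositions 3.1 and 3.2(iv). ∎

## Appendix B. Proof of the Asymptotic Results

**Proof of Theorem 4.1.** Combine (2) with the continuity of $f$. ∎

**Proof of Theorem 4.2.** The function $(x-t)/\sqrt{V+(t-x)^2}+k(x)$ vanishes at $(x,t,V)=(\tau_b,\tau^*,V_b)$ and is $C^1$ nearby. Its partial derivatives there are

$$\frac{V_b}{A_b^3}+k'(\tau_b),\qquad-\frac{V_b}{A_b^3},\qquad\frac{\tau^*-\tau_b}{2A_b^3}.$$

The first is positive if $V_b>0$. If $V_b=0$, then $\tau_b\notin\{0,\tau^*\}$ forces $q>1$ and $\delta>0$, so $k'(\tau_b)>0$ and it is again positive. The implicit function theorem gives a $C^1$ root $x(t,V)$, which equals $f(t,\sqrt V)$ for $V\geq0$ by convexity. Apply the delta method to (2). ∎

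**Proof of Theorem 4.3.** If $\tau^*\ne0$, the derivative of $M(\cdot;\tau^*,s_b)$ at zero is nonzero. Hence $\tau^*=0$. By Proposition 3.2(i)–(ii), with probability tending to one,

$$\hat\tau^*=\hat\tau_b+\hat s_b\,g(\hat\tau_b).$$

Here $\hat\tau_b\to_p0$, and $g(x)=2^{1/q-1}\delta\operatorname{sgn}(x)|x|^{q-1}(1+o(1))$ as $x\to0$. For $q\ge2$, the right side is therefore $\hat\tau_b\big(1+1_{\{q=2\}}\delta s_b/\sqrt2+o_p(1)\big)$. For $q<2$, it is $\operatorname{sgn}(\hat\tau_b)|\hat\tau_b|^{q-1}\big(2^{1/q-1}\delta s_b+o_p(1)\big)$. Multiply by $\sqrt n$ and solve for $\hat\tau_b$. ∎

The main theorem uses two deterministic facts. The first controls relative changes in the slope of $f$, however small $t$ is.

**Lemma B.1.** *Let $q>1$, $\delta>0$, and $0<t\le K$. Then $\log|\partial_sf(t,s)|$ is Lipschitz in $\log s$, with a constant depending only on $K$ and $q$.*

*Proof.* Write $x=f(t,s)\in(0,K]$ and $g=g(x)>0$. Differentiating the definition of $g$, and then (1), gives

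$$\rho:=\frac{xg'(x)}{g}=\frac{2(q-1)(1+g^2)}{2+x^q},\qquad-\partial_sf=\frac{xg}{x+sg\rho}.$$

Call a positive function of $s$ *tame* if its logarithm is Lipschitz in $\log s$, with a constant depending only on $K$ and $q$. Sums, products, quotients, and fixed powers of tame functions are tame. The function $g$ is tame because it decreases in $s$ while $sg=t-x$ increases. The function $x$ is tame because

$$\left|\frac{\partial\log x}{\partial\log s}\right|=\frac{sg}{x+sg\rho}\le\frac1\rho\le\frac{2+K^q}{2(q-1)}.$$

Hence $\rho$ and $-\partial_sf$ are tame. ∎

**Lemma B.2.** *Over a regular family, $s_p-s_o$ is bounded away from zero.*

*Proof.* Since $s_p+s_o$ is bounded, it suffices to consider $V_p-V_o$. For the Neyman bounds this equals $4\sigma_1\sigma_0$. For the sharp bounds it equals $\int_0^1d_1(u)d_0(u)\,du$, where $d_j(u)=Q_j(1-u)-Q_j(u)$. The integrand is nonnegative.

Let $\underline\sigma>0$ be a lower bound for the $\sigma_j$. The support has length $d_j(0)\ge2\underline\sigma$, and $Q_j$ is $L$-Lipschitz by Assumption 3. Thus $d_j\ge\underline\sigma$ on $[0,\underline\sigma/(2L)]$, and $V_p-V_o\ge\underline\sigma^3/(2L)$. ∎

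**Proof of Theorem 4.4.** Choose a subsequence of sample sizes, distributions in $\mathcal P$, and points $\theta=f(\tau^*,s)$ with $s\in[s_o,s_p]$, along which coverage tends to the lower limit in the theorem. We suppress their dependence on $n$. Passing to a further subsequence, assume that $\Sigma(P)$, $s_o$, $s$, and $s_p$ converge. Lemma 4.1 and the identity $\hat s_b-s_b=(\hat V_b-V_b)/(\hat s_b+s_b)$ give

$$\sqrt n(\hat s_b-s_b)\to_dN(0,\omega_b^2),\qquad\sqrt n(\hat\tau^*-\tau^*)\to_dN(0,\omega_\tau^2),$$

with $\hat\omega_b\to_p\omega_b\ge0$ and $\hat\omega_\tau\to_p\omega_\tau>0$.

Let $K$ bound both $|\tau^*|+1$ and $|\tau^*|/s_o$ over $\mathcal P$, and let $Z$ be standard normal. Fix $\varepsilon>0$ and a real number $z<z_{1-\alpha+\beta}$. Define

$$J_n=\big[\hat s_o-z\hat\omega_o/\sqrt n,\ \ \hat s_p+z\hat\omega_p/\sqrt n\big].$$

With probability tending to one, $J_n$ is a nonempty subinterval of $(0,\infty)$. Our rectangle is $I_n^*\times J_n$.

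**Step 1. With probability tending to one, $f(t,J_n)\subset I_n^{[t]}$ for all $|t|\le K$.** This is trivial if $t=0$ or $\delta=0$. Otherwise take $t>0$, by symmetry. By monotonicity and the mean value theorem,

$$f(t,J_n)=\big[f(t,\hat s_p)-z\lambda_p\,\mathrm{se}_p(t),\ \ f(t,\hat s_o)+z\lambda_o\,\mathrm{se}_o(t)\big].$$

Here $\lambda_b=\partial_sf(t,\bar s_b)/\partial_sf(t,\hat s_b)$ for some $\bar s_b$ within $|z|\hat\omega_b/\sqrt n$ of $\hat s_b$. Lemma B.1 gives $\lambda_b\to_p1$ uniformly in $t\in(0,K]$. With probability tending to one, therefore, $z\lambda_b\le z_{1-\alpha+\beta}\le c_t$ for all such $t$.

**Step 2. $\limsup\mathbb P\big(\operatorname{dist}(s,J_n)>\varepsilon/\sqrt n\big)\le1-\Phi(z)$.** By Lemma B.2, either $\lim s<\lim s_p$ or $\lim s>\lim s_o$. In the first case, $s$ is below the right endpoint of $J_n$ with probability tending to one. Since $s\ge s_o$, the event then requires

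$$\sqrt n(\hat s_o-s_o)-z\hat\omega_o>\varepsilon.$$

The upper limit of its probability is at most $\mathbb P(\omega_o(Z-z)\ge\varepsilon)\le1-\Phi(z)$, even if $\omega_o=0$. The second case is symmetric.

**Step 3. The line meets the rectangle.** Suppose that some $\tilde s\in J_n$ satisfies $|\tilde s-s|\le\varepsilon/\sqrt n$. Put

$$t=\theta+\tilde s\,g(\theta).$$

By (1), $f(t,\tilde s)=\theta$. Also by (1), $\tau^*=\theta+s\,g(\theta)$, so $|g(\theta)|\le|\tau^*|/s\le K$ and $|t-\tau^*|\le K\varepsilon/\sqrt n$. In particular $|t|\le K$ for large $n$. On the event of Step 1, it follows that $\theta\in I_n^{[t]}$.

Finally, $t\in I_n^*$ whenever $\sqrt n|\hat\tau^*-\tau^*|\le z_{1-\beta/2}\,\hat\omega_\tau-K\varepsilon$. The union bound gives

$$\liminf\mathbb P(\theta\in\mathcal I_n)\ge\Phi(z)-\mathbb P\big(|Z|>z_{1-\beta/2}-K\varepsilon/\omega_\tau\big).$$

As $\varepsilon\downarrow0$ and $z\uparrow z_{1-\alpha+\beta}$, the right side tends to $(1-\alpha+\beta)-\beta=1-\alpha$. ∎

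## Appendix C. Proof of Lemma 4.1

All limits are along $P^{(n)}$. Write $\mathbb E_j$ and $\hat{\mathbb E}_j$ for population and sample means in arm $j$. By Chebyshev's inequality, $n_j/(ne_j)\to_p1$. Given the assignments, arm $j$ is an i.i.d. sample from $F_j$.

**Step 1. Linearization.** We show that

$$\hat V_b-V_b=\sum_j(\hat{\mathbb E}_j-\mathbb E_j)\psi_{b,j}+O_p(1/n).\tag{C.1}$$

*Neyman bounds.* We have

$$\hat\sigma_j^2-\sigma_j^2=(\hat{\mathbb E}_j-\mathbb E_j)(y-\mu_j)^2-(\hat\mu_j-\mu_j)^2.$$

The two terms are $O_p(n^{-1/2})$ and $O_p(1/n)$. The variances stay in a compact subset of $(0,\infty)$, so a Taylor expansion of $(\sqrt{v_1}\pm\sqrt{v_0})^2$ gives (C.1). If $P$ is fixed and some $\sigma_j=0$, then $\hat V_b=\hat\sigma_0^2+\hat\sigma_1^2$, and (C.1) holds with $\psi_{b,j}(y)=(y-\mu_j)^2$.

*Sharp bounds.* Let $\Delta_j=\sup|\hat F_j-F_j|$ and $\Delta=\Delta_0+\Delta_1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\Delta_j>x)\le2\exp(-2n_jx^2)$, given the assignments. Thus $\Delta=O_p(n^{-1/2})$. Since $\hat F_j(\hat Q_j(u)-)\le u\le\hat F_j(\hat Q_j(u))$, $F_j$ is continuous, and $Q_j$ is $L$-Lipschitz,

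$$|F_j(\hat Q_j(u))-u|\le\Delta_j,\qquad|\hat Q_j(u)-Q_j(u)|\le L\Delta_j.\tag{C.2}$$

Translating either outcome leaves (C.1) unchanged, so take $\mu_0=\mu_1=0$ in this step. The function

$$r(y_1,y_0)=(y_1-y_0)^2-\psi_{o,1}(y_1)-\psi_{o,0}(y_0)$$

is $C^1$, with gradient $2\big(m_{o,1}(y_1)-y_0,\ m_{o,0}(y_0)-y_1\big)$. The gradient vanishes on the Lipschitz curve $u\mapsto(Q_1(u),Q_0(u))$, so $r$ equals a constant $r_0$ there. Consequently, for all $u,v\in[0,1]$,

$$\big|r(Q_1(u),Q_0(v))-r_0\big|=2\left|\int_{Q_1(v)}^{Q_1(u)}\big[Q_0(F_1(y))-Q_0(v)\big]\,dy\right|\le2L^2(u-v)^2.$$

By (C.2), the ranks $F_1(\hat Q_1(u))$ and $F_0(\hat Q_0(u))$ differ by at most $\Delta$. Hence

$$\big|r(\hat Q_1(u),\hat Q_0(u))-r(Q_1(u),Q_0(u))\big|\le2L^2\Delta^2.$$

Integrating over $u$ yields

$$\Big|\hat V_o-V_o+(\hat\mu_1-\hat\mu_0)^2-\sum_j(\hat{\mathbb E}_j-\mathbb E_j)\psi_{o,j}\Big|\le2L^2\Delta^2.$$

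Since $\hat\mu_j=O_p(n^{-1/2})$, this proves (C.1) for $b=o$. For $b=p$, repeat the argument with $Q_0(1-u)$, $\hat Q_0(1-u)$, and $1-F_0$ in place of $Q_0(u)$, $\hat Q_0(u)$, and $F_0$.

**Step 2. Normality.** By Step 1 and $n_j/(ne_j)\to_p1$, the left side of (2) equals

$$\frac1{\sqrt n}\sum_{i=1}^n\sum_j\frac{1\{T_i=j\}}{e_j}\big(\psi_j(Y_i)-\mathbb E_j\psi_j\big)+o_p(1).$$

For each $n$, the summands indexed by $i$ are i.i.d. and centered, with covariance $\Sigma(P^{(n)})$. We have $|\psi_j(y)|\le C(1+y^2)$ for a constant $C$ common to the family, so their squared norms are uniformly integrable. This bounds $\Sigma(P^{(n)})$ and verifies Lindeberg's condition, which gives (2).

**Step 3. The covariance estimator.** By the weak law for uniformly integrable arrays, the sample covariance of $\psi_j$ in arm $j$ is consistent. By the Cauchy–Schwarz inequality, it remains to show that $\hat{\mathbb E}_j|\hat\psi_j-\psi_j|^2\to_p0$.

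The means and variances are consistent. For the sharp bounds, $|m_{b,j}|\le L$, and (C.2) gives $\sup|\hat m_{b,j}-m_{b,j}|\le L\Delta$. For either pair of bounds, therefore,

$$\sup_y\frac{|\hat\psi_j(y)-\psi_j(y)|}{1+y^2}\to_p0.$$

The sample fourth moments are $O_p(1)$, so the claim follows. ∎

**Remark C.1 (other versions of the estimators).** For the sharp bounds, XY also estimate the influence functions with density estimators $\hat h_j$, which they assume to be uniformly consistent. That version estimates the mean-zero antiderivative of $m_{o,1}$ by

$$\int_0^1\hat Q_0(u)\,\frac{u-1\{y\le\hat Q_1(u)\}}{\hat h_1(\hat Q_1(u))}\,du.$$

By (C.2), this equals $\hat{\mathbb E}_1H(y,\cdot)+o_p(1)$ uniformly in $y$, where

$$H(y,y')=m_{o,1}(y')\,\frac{F_1(y')-1\{y\le y'\}}{h_1(y')}.$$

The function $\mathbb E_1H(y,\cdot)$ is the required antiderivative. Since $|H|\le L^2$, the error $(\hat{\mathbb E}_1-\mathbb E_1)H(Y_i,\cdot)$ has mean square $O(1/n_1)$ given the assignments, uniformly over treated units $i$. The other $m_{b,j}$ are handled in the same way. The estimated influence functions thus converge in empirical mean square, which is all that Step 3 requires.

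XY also allow $\hat\tau^*$ to be the inverse probability weighting estimator. It is the sample mean of $TY/e_1-(1-T)Y/e_0$, which has uniformly integrable square and variance at least $\sigma_1^2+\sigma_0^2$. Steps 2 and 3 apply with this variable, centered, as the third coordinate. The proof of Theorem 4.4 is unchanged.
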